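\documentclass[aps,pre,amsmath,amssymb,onecolumn,nofootinbib,10pt]{revtex4-1}
\usepackage{amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corol}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathsf{J}}

\begin{document}
\title{Causal structure up to a gauge in partially observed Markov jump networks,\\ with applications to transfer entropy and neural spiking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Transfer entropy is widely used to infer which parts of a system act on which, although it measures prediction and most of the system is usually unrecorded. We determine exactly which direct links a recording can establish, for finite Markov jump networks in which one node jumps at a time and all allowed transitions have positive rates. The number and wiring of the hidden nodes are unrestricted. We prove that a set of links can be explained away by hidden nodes if and only if it is removed by a gauge transformation $W(z,z')\mapsto W(z,z')\varphi(z')/\varphi(z)$ of the rates. In that case a single finite-state hidden drive, with no inputs, reproduces the stationary path law of the entire network exactly. A set of links is removable as soon as all its subsets of size at most two are, so recordings of four nodes at a time determine every compatible causal graph. Links that cannot be removed always carry positive transfer entropy, while the others can be concealed completely. In a three-spin example the transfer entropy vanishes along the true link and is positive against it. When in-degrees and state spaces are bounded and rates are bounded above and below, we find the recording time needed to detect irreducible strength $\varepsilon$ among $n$ recorded nodes: in the worst case it is of order $\varepsilon^{-4}\ln n$, up to a power of $\ln(1/\varepsilon)$. Finally, for two-state neurons with constant recovery rates, every synapse is identified by patterns of five spikes.
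\end{abstract}
\maketitle

\section{Introduction}

Whether one part of a system acts directly on another is asked of neural circuits, gene networks, epidemics and markets, typically on the basis of a recording that covers a small fraction of the system. A standard tool is the \emph{transfer entropy} \cite{schreiber}. Spinney, Prokopenko and Lizier \cite{spl} formulated it in continuous time and showed that, for a target $x$ that evolves by jumps, its rate is
\begin{equation}
\dot T^{(s,r)}_{y\to x}=\E\sum_{e}\bar W_{x|y}(e)\ln\frac{\bar W_{x|y}(e)}{\bar W_{x}(e)} .
\label{eq:te}
\end{equation}
The sum is over the transitions available to $x$. The coarse grained rate $\bar W_x$ is conditioned on the last $s$ seconds of the target, and $\bar W_{x|y}$ also on the last $r$ seconds of the source $y$. This quantity can now be estimated from spike trains \cite{shorten} and computed from models \cite{das}.

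Transfer entropy measures prediction, and its differences from causal effect are well documented \cite{lp,jbc}. A hidden common input produces transfer where there is no link, and a hidden partner in an exclusive-or gate can erase the transfer along a link that exists. Such examples leave a more basic question open. If the unrecorded part of the system may be anything at all, which direct links can be established from a recording, by transfer entropy or by any other statistic?

Two lines of work bear on this. The first asks which graphs imply the same local or conditional independences, that is, the same pattern of vanishing dependence measures \cite{didelez,mh,kempf}. It classifies what independence tests reveal, and does not use the rest of the path law. The second uses short runs of events to learn Markov random fields from Glauber dynamics \cite{bgs}. The closest results to ours are those of Gaitonde, Moitra and Mossel. When all update attempts are visible, including those that change nothing, they recover the graph among the observed variables despite hidden ones \cite{gmm1}. When only flips are visible, they find the edges of a fully observed Ising model with a nonnegative statistic built from cycles of flips, except for isolated edges, which need a separate argument \cite{gmm2}. These results give sufficient conditions within particular reversible models.

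Here we give a necessary and sufficient condition for general finite jump networks with positive rates. The starting point is the form of the path density used in \cite{spl}, a product of rates multiplied by a waiting time factor. On a very short path only the product survives, and on a closed path the product is unchanged by a gauge transformation of the rates. We show that this symmetry is the entire ambiguity. A recording determines whether a gauge transformation removes a given set of links. In the other direction, and this is the main construction of the paper, a hidden drive that receives no feedback can mask any gauge transformation exactly, at all time scales.

We state the classification and its empirical consequences in Sect.~\ref{sec:structure}. In Sect.~\ref{sec:te} we show that the same condition decides which links transfer entropy is guaranteed to detect. We treat recordings of spike times alone in Sect.~\ref{sec:spikes} and give examples in Sect.~\ref{sec:examples}. The longer proofs are in the appendices.

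\section{Causal structure in continuous time}
\label{sec:structure}

\subsection{Networks and gauge transformations}

\begin{definition}
A \emph{network} has a finite set $V$ of nodes. Node $i$ has a finite state space $S_i$ and a set $E_i$ of allowed transitions $e=(e^-,e^+)$, $e^-\ne e^+$, which make $S_i$ a strongly connected directed graph. The configuration $z\in S=\prod_iS_i$ is a Markov jump process in which one node moves at a time: when $z_i=e^-$, node $i$ makes the transition $e$ at a rate
\begin{equation}
W_i(e|z_{-i})>0,
\end{equation}
where $z_{-i}$ lists the states of the other nodes. There is a \emph{link} $j\to i$ if $W_i(e|z_{-i})$ depends on $z_j$ for some $e$.
\end{definition}

These are continuous time Bayesian networks \cite{ctbn} with positive rates. We assume neither reversibility nor any parametric form. The rates are read as mechanisms, so a link means that changing $j$, with all else fixed, changes the dynamics of $i$. We write $W(z,z')$ for the rate of the jump $z\to z'$, $L$ for the generator, and $\pi$ for the stationary distribution, which is positive everywhere.

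The \emph{record} of $O\subseteq V$ is the stationary process $z_O$. It is generally not Markovian. Two networks \emph{agree on} $O$ if both contain the nodes $O$, with the same states and allowed transitions, and their records of $O$ have the same law. Their other nodes, which we call hidden, need have nothing in common. For a set $R$ of ordered pairs $j\to i$ of distinct nodes, $V(R)$ denotes the nodes that occur in $R$. A network \emph{avoids} $R$ if no member of $R$ is a link.

\begin{definition}
The \emph{gauge transform} of $W$ by a function $\varphi:S\to(0,\infty)$ is the network with rates
\begin{equation}
W^\varphi(z,z')=W(z,z')\,\frac{\varphi(z')}{\varphi(z)} .
\end{equation}
The set $R$ is \emph{removable} if some $W^\varphi$ avoids $R$.
\end{definition}

This is the form of a Doob transform, and its invariants, the products of rates around cycles, are familiar from stochastic thermodynamics \cite{schnak,polettini}. The networks $W$ and $W^\varphi$ generally have different stationary distributions and different waiting times. Removability is therefore a purely algebraic property of the rates. Our central result gives it an exact observational meaning.

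\begin{prop}
\label{main}
Let $W$ be a network on $V$ and let $R$ be a nonempty set of ordered pairs of distinct nodes. The following are equivalent.
\begin{enumerate}
\item[(i)] Some network, with any hidden nodes, agrees with $W$ on $V(R)$ and avoids $R$.
\item[(ii)] Some network on $V\cup\{g\}$, in which the extra node $g$ has no incoming links, agrees with $W$ on all of $V$ and avoids $R$.
\item[(iii)] $R$ is removable.
\item[(iv)] Every subset of $R$ with at most two elements is removable.
\end{enumerate}
\end{prop}

Statement (i) asks little of an alternative explanation: it may use hidden confounders, mediators and feedback, and need only fit the nodes concerned. Statement (ii) allows one pure confounder and must fit everything. Their equivalence means that, as long as hidden nodes cannot be excluded, recording and conditioning on more nodes does not enlarge the set of links that can be established among those already recorded.

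The equivalence of (iii) and (iv) is linear algebra and is proved in Appendix~\ref{app:algebra}. The rest follows from the two results below.

\subsection{What a record reveals}

Fix $O\subseteq V$ and a configuration $o$ of these nodes. A \emph{walk} $w$ is a sequence of allowed jumps of $z_O$ starting at $o$. It is \emph{closed} if it ends at $o$. For a configuration $h$ of the other nodes, let $W_h(w)$ be the product of the rates along $w$ with those nodes frozen at $h$.

If $w$ has $\ell$ jumps, let $P_\delta(w)$ be the probability that $z_O(0)=o$ and that the next $\ell$ jumps of $z_O$ follow $w$ and occur before time $\delta$. Each hidden jump in that interval costs a further factor of $\delta$, so
\begin{equation}
Z(w):=\lim_{\delta\to0}\frac{\ell!}{\delta^\ell}P_\delta(w)=\sum_h\pi(o,h)\,W_h(w).
\label{eq:Z}
\end{equation}
The full expansion is Eq.~(\ref{eq:series}). The left side depends only on the law of the record.

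\begin{prop}
\label{test}
Let $O=V(R)$. There are finitely many pairs of closed walks $(c_a,c'_a)$, depending only on $R$, $o$ and the graphs $(S_i,E_i)_{i\in O}$, such that in every network containing these nodes
\begin{equation}
K_R:=\sum_a\big[Z(c_ac_a)-2Z(c_ac'_a)+Z(c'_ac'_a)\big]
=\sum_h\pi(o,h)\sum_a\big[W_h(c_a)-W_h(c'_a)\big]^2
\label{eq:K}
\end{equation}
vanishes if and only if $R$ is removable.
\end{prop}

Juxtaposition denotes concatenation of walks, and the proof is in Appendix~\ref{app:algebra}. Intuitively, two loops in quick succession see the same hidden state. This produces a square, so contributions from different hidden states cannot cancel. We take this device from \cite{gmm1,gmm2}. Short time limits are also used to extract cycle information from partial observations in \cite{vdm}.

\subsection{What a hidden drive conceals}

\begin{prop}
\label{drive}
For every network $W$ on $V$ and every $\varphi>0$ there is a network $\tilde W$ on $V\cup\{g\}$ that agrees with $W$ on $V$, in which $g$ has finitely many states and no incoming links, and
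\begin{equation}
\tilde W_i(e|z_{-i},g)=W^\varphi_i(e|z_{-i})\,\frac{\psi_{g,i}(e^+)}{\psi_{g,i}(e^-)},\qquad i\in V,
\label{eq:drive}
\end{equation}
for positive functions $\psi_{g,i}$ on $S_i$. In particular, the links of $\tilde W$ within $V$ are exactly those of $W^\varphi$.
\end{prop}

The drive applies a separate fluctuating potential to each node. One may view this as a dynamical Hubbard--Stratonovich transformation \cite{hubbard}. The static version only requires writing a positive function as a mixture of products. Here the whole path law must be preserved, by a field that cannot react to the system. In Appendix~\ref{app:drive} we achieve this by constructing a finite family of product functions, each multiplied by $\varphi$, whose positive span is invariant under the dynamics.

\begin{proof}[Proof of Proposition~\ref{main}]
Proposition~\ref{drive} gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is immediate. Assume (i). The alternative network avoids $R$, so its $K_R$ vanishes by Proposition~\ref{test}. Since $K_R$ depends only on the law of the record of $V(R)$, it vanishes for $W$ too, which gives (iii). For (iii)$\Leftrightarrow$(iv) see Appendix~\ref{app:algebra}.
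\end{proof}

\subsection{The compatible graphs}

Call a directed graph $G$ on $O$ \emph{compatible} with the record if some network that agrees with $W$ on $O$ has all of its links within $O$ contained in $G$. Call $y\to x$ \emph{kinetic} if $\{y\to x\}$ is not removable. Applying Proposition~\ref{main} to the pairs missing from $G$ gives all solutions of the inverse problem.

\begin{corol}
\label{graphs}
$G$ is compatible if and only if it contains every kinetic link within $O$, and at least one member of every non-removable two-element set within $O$. The family of compatible graphs is determined by the laws of the records of at most four nodes at a time. Whether a link belongs to every compatible graph is determined by the record of its two endpoints.
\end{corol}

If all links within $O$ are kinetic, the true graph is thus the unique minimal compatible graph. The most important cases can be read directly from the rates.

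\begin{corol}
\label{explicit}
(a) The link $y\to x$ is kinetic if and only if the product of the rates of $x$ around some closed walk in $S_x$ depends on the state of $y$, for some state of the remaining nodes.

(b) The set $\{y\to x,\,x\to y\}$ is removable if and only if $x$ and $y$ \emph{commute}, meaning that
\begin{equation}
W_x(e|f^-,h)\,W_y(f|e^+,h)=W_y(f|e^-,h)\,W_x(e|f^+,h)
\label{eq:commute}
\end{equation}
for all $e\in E_x$, $f\in E_y$ and all states $h$ of the remaining nodes.

(c) A network can be reproduced by mutually unlinked nodes under a common drive if and only if all pairs of its nodes commute.
\end{corol}

\begin{proof}
(a) Products around closed walks are gauge invariant, so their dependence on $y$ cannot be removed. Suppose that none depends on $y$, and fix a state $y_0$. Then $\ln W_x(e|y,h)-\ln W_x(e|y_0,h)$ sums to zero around every closed walk. By strong connectivity it equals $u(e^+,y,h)-u(e^-,y,h)$ for some $u$, and $\varphi=e^{-u}$ removes the link.

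(b) Equation~(\ref{eq:commute}) is gauge invariant and holds when both links are absent. Conversely, assume it and multiply it over the transitions $e$ of a closed walk. The rates of $y$ cancel, so $y\to x$ is removable by (a). In a gauge that removes it, Eq.~(\ref{eq:commute}) reads $W^\varphi_y(f|e^+,h)=W^\varphi_y(f|e^-,h)$, so $x\to y$ is absent as well.

Part (c) is proved at the end of Appendix~\ref{app:algebra}.
\end{proof}

We call a link that is not kinetic \emph{potential}, because $y$ then only changes the energy landscape in which $x$ moves. An unreciprocated link always violates Eq.~(\ref{eq:commute}). The record therefore always proves that its endpoints interact directly, but it forces the true direction only if the link is kinetic.

\subsection{Implications for empirical work}

To discuss finite recordings, define the \emph{irreducible strength}
\begin{equation}
\gamma(R)=\min_\varphi\ \max\ \big|\ln W^\varphi_i(e|z_{-i})-\ln W^\varphi_i(e|\tilde z_{-i})\big| ,
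\label{eq:gamma}
\end{equation}
where the maximum is over $(j\to i)\in R$, $e\in E_i$, and configurations $z,\tilde z$ that differ only at $j$. It is zero exactly when $R$ is removable.

\begin{prop}
\label{learn}
Suppose every node has at most $q$ states and at most $d$ incoming links, and all rates lie in $[\alpha,\beta]\subset(0,\infty)$. Suppose these bounds, and the allowed transitions of the $n$ recorded nodes, are known. There are constants $C,p$, depending only on $q,d,\alpha,\beta$, such that for $\varepsilon,\eta\in(0,1/2]$ a single recording of duration
\begin{equation}
T\ge C\,\varepsilon^{-4}\ln^p(1/\varepsilon)\,\ln(n/\eta),
\end{equation}
from any initial state, suffices for the following. With probability at least $1-\eta$, among the sets $R$ of at most two ordered pairs of recorded nodes, every removable set is accepted and every set with $\gamma(R)\ge\varepsilon$ is rejected.

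For $q=d=2$ and $[\alpha,\beta]=[\frac12,\frac32]$, any procedure with this guarantee needs $T\ge\varepsilon^{-4}\ln[(n-1)/4]$.
\end{prop}

The bound involves neither the number of hidden nodes nor a mixing time. If every non-removable set of size at most two has strength at least $\varepsilon$, the procedure returns the whole family in Corollary~\ref{graphs}. Although Eq.~(\ref{eq:Z}) is a short time limit, the estimator of Appendix~\ref{app:learn} uses windows of fixed length and extrapolates. This is why the limit costs only a logarithmic factor.

\section{Transfer entropy}
\label{sec:te}

We now return to Eq.~(\ref{eq:te}) in a stationary network. For $U\subseteq V\setminus\{x,y\}$, the conditional rate $\dot T^{(s,r)}_{y\to x|U}$ is obtained by also conditioning both coarse grained rates on the last $s$ seconds of the nodes in $U$. The empty set gives the pairwise transfer entropy.

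\begin{prop}
\label{te}
(a) If $y\to x$ is kinetic, then $\dot T^{(s,r)}_{y\to x|U}>0$ for all $s,r\in(0,\infty]$ and all $U$.

(b) If $y\to x$ is potential, there is a network in which the records of $x$ and $y$ are independent, while $x$ obeys the same rates $W_x$ up to a factor that depends only on the transition and on a hidden node with no inputs.
\end{prop}

\begin{proof}
Part (a) is proved in Appendix~\ref{app:te}. For (b), let $\varphi$ remove the link. Give $x$ the rates $W_x^\varphi$ and give all other nodes unit rates. In this network $y$ is independent of everything else. Now apply Proposition~\ref{drive} to it with the function $1/\varphi$.
\end{proof}

Thus transfer entropy detects every link that the record can establish, and no choice of hidden inputs can cancel it exactly. For instance, let a spin $x=\pm1$ flip at rate $1+\varepsilon yh$, with $0<\varepsilon<1$ and $h$ a hidden spin. This is a continuous time exclusive-or gate. The link $y\to x$ is kinetic, so the pairwise transfer entropy is positive however $y$ and $h$ are wired. A positive transfer entropy does not itself establish a link, whereas $K_{\{y\to x\}}>0$ does.

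\section{Application to spike trains}
\label{sec:spikes}

By a \emph{neuron} we mean a node with states $0$ (quiescent) and $1$ (active), as in the stochastic Wilson--Cowan model \cite{benayoun}. The transition $0\to1$ is a spike, and its rate is an arbitrary positive function of the other nodes. The recovery $1\to0$ has a constant rate $\varrho$. By Corollary~\ref{explicit}(a), every link into a neuron is kinetic.

In practice the recoveries are not seen. Let $x$ and $y$ be neurons in any network, and suppose only their spike times are recorded. Given the state $h$ of the remaining nodes, let $a(h)$ and $a'(h)$ be the spike rates of $x$ when $y$ is quiescent and active, respectively. Let $b(h)$ be the sum of the spike rates of $y$ over the two states of $x$.

For $k,n\ge1$, let $P_\delta(x^kyx^n)$ be the probability that the first spikes of the pair after time $0$ are $k$ of $x$, one of $y$ and $n$ of $x$, in that order and all before $\delta$. The shortest realizations start with both neurons quiescent and contain $m=2(k+n)$ jumps, including $k+n-1$ recoveries of $x$. The spike of $y$ may come before or after the $k$th recovery. As in Eq.~(\ref{eq:Z}),
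\begin{equation}
Z(x^kyx^n):=\lim_{\delta\to0}\frac{m!}{\delta^m}P_\delta(x^kyx^n)=\varrho_x^{k+n-1}\sum_h\pi(0,0,h)\,b\,a^ka'^n .
\label{eq:Zspike}
\end{equation}

\begin{prop}
\label{spike}
For neurons $x$ and $y$ in any network, the link $y\to x$ exists if and only if
\begin{equation}
Z(xxxyx)-2Z(xxyxx)+Z(xyxxx)=\varrho_x^3\sum_h\pi(0,0,h)\,b\,aa'(a-a')^2
\end{equation}
is positive. If it exists, the transfer entropy rate from the spike train of $y$ to that of $x$ is positive for all $s,r\in(0,\infty]$.
\end{prop}

The first claim follows from Eq.~(\ref{eq:Zspike}), and the second is proved in Appendix~\ref{app:te}. The test asks where a source spike falls within a tight burst of four target spikes. Common input, indirect paths and a reciprocal synapse may change how often this happens, but without the synapse $y\to x$ the three intervals are equally likely in the limit.

\begin{remark}
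If the synapse multiplies the spike rate by $e^{\omega}$, then Eq.~(\ref{eq:Zspike}) gives its weight as $\omega=\ln[Z(xyxx)/Z(xxyx)]$, whatever the hidden nodes are.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Three spins with reversed transfer entropy}

Let $J,v>0$, and define $B>0$ by $\cosh B=e^J$. Consider two networks of spins $\pm1$ with the following flip rates.
\begin{center}
\begin{tabular}{c|c|c|c|c}
 & $x$ & $y$, when $y=x$ & $y$, when $y\ne x$ & $g$\\ \hline
$W$ & $e^{-Jxy}$ & $v$ & $e^J$ & absent\\
$\tilde W$ & $e^{-Bgx}$ & $v\,e^{J-Bgy}$ & $e^{-Bgy}$ & $(e^{-J}+v)/2$
\end{tabular}
\end{center}
They agree on $\{x,y\}$. To check this, put
\begin{equation}
p_g(x,y)=\tfrac12+\tfrac14\,g(x+y)\tanh B=\tfrac12\,e^{Bg(x+y)/2-J(1+xy)/2}.
\end{equation}
The rates of $x$ and $y$ in $\tilde W$ are $W(z,z')p_g(z')/p_g(z)$. The generator of $W$ satisfies $L(x+y)=-(e^{-J}+v)(x+y)$, so $Lp_g=\frac12(e^{-J}+v)(p_{-g}-p_g)$. These are the hypotheses of the last step of Appendix~\ref{app:drive}.

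For $v=e^{-J}$, the spins $x$ and $y$ are unlinked in $\tilde W$, yet their record is exactly that of a Markovian Ising pair with coupling $J$.

For $v=e^J$, the only link between them in $\tilde W$ is $x\to y$. Their record is that of $W$, in which $y$ flips at a constant rate and $x$ responds to $y$. The history of $x$ does not determine $y$, so
\begin{equation}
\dot T^{(s,r)}_{x\to y}=0,\qquad \dot T^{(s,r)}_{y\to x}>0 .
\end{equation}
The transfer entropy points against the true link, and no other statistic could reveal the error. Each of the two links is removable alone but the two are not removable together, so pairs cannot be replaced by singletons in Proposition~\ref{main}(iv).

\subsection{Two dynamics for the same Ising model}

Consider an Ising model with energy $\mathcal E$ and local fields $F_i=B_i+\sum_jJ_{ij}z_j$. Under heat bath dynamics spin $i$ flips at rate $1/(1+e^{2z_iF_i})$, and the product of its two rates is $1/(4\cosh^2F_i)$. By Corollary~\ref{explicit}(a), a link $j\to i$ is kinetic unless $j$ is the only input to $i$ and $B_i=0$. An isolated pair in zero field is, up to a change of time scale, the case $v=e^{-J}$ above. For such a pair, the exception met by the cycle statistic of \cite{gmm2} cannot be overcome by any method once hidden nodes are allowed.

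With the rates $\exp\{-[\mathcal E(z')-\mathcal E(z)]/2\}$, by contrast, $\varphi=e^{\mathcal E/2}$ removes every link. On any finite graph and at any temperature, this process is exactly reproduced by unlinked spins under a common finite-state drive. The two dynamics have the same equilibrium distribution, so the difference in what can be inferred comes from the kinetics.

\section{Conclusion}

We have characterized the causal graphs that are compatible with a partial recording of a finite Markov jump network with positive rates. Hidden nodes can account for exactly those sets of links that a gauge transformation removes, and one drive with no inputs can do this whenever any hidden network can. The links that cannot be removed are the kinetic ones. They can be established from their two endpoints, and they always carry transfer entropy. For potential links, transfer entropy can be absent or reversed.

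The argument uses the fact that arbitrarily short bursts are possible, and that no two nodes jump together. It does not cover absolute refractory periods, transmission delays or simultaneous jumps. The drive of Proposition~\ref{drive} may need very many states, and we have made no attempt to make the constants in Proposition~\ref{learn} practical. Finding the smallest such drive, and finding what replaces the gauge symmetry when dwell times are bounded below, are natural next problems.

\appendix

\section{Algebra of removable sets}
\label{app:algebra}

\emph{Proof of Proposition~\ref{test}.} Let $\mathcal D$ be the set of allowed jumps between configurations of $O$. It is the edge set of a strongly connected directed graph. For each $h$, the logarithms of the frozen rates form a vector $\omega_h\in\mathbb R^{\mathcal D}$. Let $\mathcal V\subseteq\mathbb R^{\mathcal D}$ be the sum of two subspaces: the logarithms of rates that avoid $R$, and the gradients $u(z'_O)-u(z_O)$.

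All pairs in $R$ lie within $O$, and $\varphi(\cdot,h)$ may be chosen separately for each $h$. Hence $R$ is removable if and only if $\omega_h\in\mathcal V$ for all $h$. For the same reason $\gamma(R)=\max_h\|\omega_h\|_R$, where $\|\cdot\|_R$ is the seminorm given by Eq.~(\ref{eq:gamma}) on the nodes $O$ alone. Its kernel is $\mathcal V$.

Since $\mathcal V$ is spanned by integer vectors, $\mathcal V^\perp$ has a basis of integer vectors $n_a$. Each is orthogonal to all gradients, so its inflow equals its outflow at every vertex. Let $c$ be a closed walk from $o$ that uses every edge, and let $[c]$ be its vector of edge counts. For large $k$, the vector $n_a+k[c]$ is positive and balanced at every vertex. By Euler's theorem it equals $[c_a]$ for a closed walk $c_a$ from $o$. Taking $c'_a=c^k$, we have
\begin{equation}
n_a\cdot\omega_h=\ln W_h(c_a)-\ln W_h(c'_a).
\end{equation}
So $R$ is removable if and only if $W_h(c_a)=W_h(c'_a)$ for all $a$ and $h$. Weights of closed walks multiply under concatenation, which gives the identity in Eq.~(\ref{eq:K}). The proposition follows because $\pi>0$. \qed

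Two seminorms with the same kernel on a finite-dimensional space are equivalent. We therefore also obtain
\begin{equation}
\gamma(R)\le C\max_{a,h}\big|\ln W_h(c_a)-\ln W_h(c'_a)\big|,
\label{eq:norms}
\end{equation}
with $C$ independent of the rates and of the hidden nodes.

\emph{Proof of (iii)$\Leftrightarrow$(iv).} Only (iv)$\Rightarrow$(iii) needs an argument. Fix a reference configuration $z^*\in S$, and let $P_j$ act on functions by setting $z_j=z_j^*$. These projections commute. Write $u=\ln\varphi$ and $\omega_i=\ln W_i$, and decompose them as
\begin{align}
u&=\sum_{A\subseteq V}u_A,& u_A&=\prod_{j\in A}(1-P_j)\prod_{j\notin A}P_j\,u,\\
\omega_i&=\sum_{A\ni i}\omega_{i,A},& \omega_{i,A}&=\prod_{j\in A\setminus\{i\}}(1-P_j)\prod_{j\notin A}P_j\,\omega_i .
\end{align}
The $u_A$ range independently over the spaces $\mathcal U_A$ of functions of $z_A$ that vanish whenever $z_j=z_j^*$ for some $j\in A$. A function is independent of $z_j$ exactly when all its components with $j\in A$ vanish.

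The gauge transformation adds to $\omega_i$ the difference $d_iu(e|z_{-i})=u(e^+,z_{-i})-u(e^-,z_{-i})$. The operator $d_i$ commutes with $P_j$ for $j\ne i$, and $d_iP_i=0$. The $A$-component of $d_iu$ is therefore $d_iu_A$. Thus $W^\varphi$ avoids $R$ if and only if
\begin{equation}
d_iu_A=-\omega_{i,A}\qquad\text{whenever }(j\to i)\in R\text{ and }\{i,j\}\subseteq A .
\label{eq:components}
\end{equation}
Different sets $A$ involve different unknowns. For $i\in A$, the map $d_i$ is injective on $\mathcal U_A$: a function in its kernel does not depend on $z_i$, and it vanishes at $z_i=z_i^*$. Each equation in (\ref{eq:components}) therefore has at most one solution. Under (iv), each has a solution, and any two equations for the same $A$ have the same solution. All of them can then be satisfied at once. \qed

\emph{Proof of Corollary~\ref{explicit}(c).} Let $R$ consist of all ordered pairs. For distinct $i,k\in A$, the equations (\ref{eq:components}) for $i$ and for $k$ are both imposed by the subset $\{k\to i,\,i\to k\}$. So $R$ is removable if and only if all such subsets are. Now use Corollary~\ref{explicit}(b) and Proposition~\ref{main}. \qed

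\section{Construction of the hidden drive}
\label{app:drive}

We prove Proposition~\ref{drive} in three steps. The first is the new one. The passage from an invariant polyhedral cone to a finite Markov chain in the second is classical \cite{heller,ocinneide}, and the third is an intertwining argument of the kind developed in \cite{rp,df,ps}.

\emph{Step 1: an invariant cone.} Let $N=|V|$, $q=\max_i|S_i|$, $\lambda(z)=\sum_{z'}W(z,z')$ and $\kappa=1+\max\lambda$. For a positive function $\Psi$ on $S$ put
\begin{equation}
\mathcal M\Psi(z)=\frac{(L+\kappa)(\varphi\Psi)(z)}{\varphi(z)}=\sum_{z'}W^\varphi(z,z')\Psi(z')+[\kappa-\lambda(z)]\Psi(z).
\end{equation}
Let $\Psi^*(z)$ be the maximum of $\Psi$ over $z$ and the configurations reachable from it in one jump. There are constants $0<c_1\le c_2$, independent of $\Psi$, such that
\begin{equation}
c_1\Psi^*\le\mathcal M\Psi\le c_2\Psi^* .
\label{eq:max}
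\end{equation}
Fix $\theta\in(0,1)$ with $|S|\,\theta c_2/c_1\le1/3$.

A \emph{landscape} $g$ is a family of functions $g_i:S_i\to\{0,1,2,\dots\}$, each with minimum zero. Define its product function and its height by
\begin{equation}
\Psi_g(z)=\prod_i\theta^{\,g_i(z_i)},\qquad H(g)=\sum_i\sum_{a\in S_i}g_i(a).
\end{equation}
Let $\Gamma_0$ be the finite set of landscapes with $H(g)\le N^2q^3$. We claim that for each $g\in\Gamma_0$, the function $\mathcal M\Psi_g$ is a nonnegative combination of the $\Psi_{g'}$ with $g'\in\Gamma_0$.

Fix $g\in\Gamma_0$, and define its steepest descents by
\begin{equation}
D_i(a)=\max\Big\{0,\ \max_{(a,a')\in E_i}[g_i(a)-g_i(a')]\Big\},\qquad M(z)=\max_iD_i(z_i).
\end{equation}
Then $D_i(a)\le g_i(a)$ and $\Psi_g^*=\Psi_g\,\theta^{-M}$. Let $D=D_j(a_*)$ be the largest of all the descents. Every state of node $i$ is joined to a zero of $g_i$ by a path of fewer than $q$ steps. Hence $g_i\le qD$, and
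\begin{equation}
H(g)\le Nq^2D .
\label{eq:height}
\end{equation}

For each configuration $\xi\in S$, choose a node $i$ with $D_i(\xi_i)=M(\xi)$ and set
\begin{equation}
m_\xi(z)=M(\xi)\,\one\{z_i=\xi_i\}+[D-M(\xi)]\,\one\{z_j=a_*\}.
\end{equation}
If $z_j=a_*$, then $m_\xi(z)\le D=M(z)$. Otherwise $m_\xi(z)\le D_i(z_i)\le M(z)$. Also $m_\xi(\xi)\ge M(\xi)$. Therefore
\begin{equation}
m_\xi\le M,\quad\text{with equality at }\xi .
\label{eq:minorant}
\end{equation}

We form a new landscape $g^\xi$ in three moves. First subtract $M(\xi)$ from $g_i(\xi_i)$ and $D-M(\xi)$ from $g_j(a_*)$. The sum of the entries falls by exactly $D$. All entries remain nonnegative, even if these two coincide, because $M(\xi)\le g_i(\xi_i)$ and $D\le g_j(a_*)$. Next add $1$ to $g_k(a)$ for every node $k$ and every $a\ne\xi_k$. Finally subtract from each node's function its minimum. By Eq.~(\ref{eq:height}),
\begin{equation}
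H(g^\xi)\le H(g)-D+Nq\le\Big(1-\frac1{Nq^2}\Big)H(g)+Nq\le N^2q^3,
\end{equation}
so $g^\xi\in\Gamma_0$.

By construction, $\Psi_{g^\xi}(z)$ is a constant multiple of $\Psi_g(z)\,\theta^{-m_\xi(z)+\Delta(z,\xi)}$, where $\Delta$ counts the nodes at which two configurations differ. Put $\rho_\xi=\Psi_{g^\xi}/\mathcal M\Psi_g$. Equations~(\ref{eq:max}) and (\ref{eq:minorant}) give, for $z\ne\xi$,
\begin{equation}
\mathsf A(z,\xi):=\frac{\rho_\xi(z)}{\rho_\xi(\xi)}\le\frac{c_2}{c_1}\,\theta^{M(z)-m_\xi(z)+\Delta(z,\xi)}\le\frac{c_2}{c_1}\,\theta .
\end{equation}
The matrix $\mathsf A$ has unit diagonal, and its off-diagonal row sums are at most $1/3$. By the Neumann series, $\mathsf Aw=\one$ has a solution with $\|w-\one\|_\infty\le1/2$, so $w>0$. Multiplying this equation by $\mathcal M\Psi_g$ proves the claim:
\begin{equation}
\mathcal M\Psi_g=\sum_{\xi\in S}\frac{w_\xi}{\rho_\xi(\xi)}\,\Psi_{g^\xi}.
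\end{equation}

\emph{Step 2: normalization.} Let $\Gamma$ be a minimal nonempty subset of $\Gamma_0$ that is closed under all the maps $g\mapsto g^\xi$. By Step 1,
\begin{equation}
(L+\kappa)(\varphi\Psi_g)=\sum_{g'\in\Gamma}\varphi\Psi_{g'}\,\mathsf B(g',g),\qquad g\in\Gamma,
\end{equation}
for a nonnegative matrix $\mathsf B$, which is irreducible by minimality. Averaging over $\pi$, and using $\pi L=0$, shows that the positive numbers $\pi(\varphi\Psi_g)$ form a left eigenvector of $\mathsf B$ with eigenvalue $\kappa$. By the Perron--Frobenius theorem there is a positive vector $v$ with $\mathsf Bv=\kappa v$.

It follows that $L\sum_gv_g\varphi\Psi_g=0$. Since $L$ is irreducible, this sum is constant, and we scale $v$ to make it $1$. Set $p_g=v_g\varphi\Psi_g$ and $Q(g',g)=\mathsf B(g',g)v_g/v_{g'}-\kappa\delta_{g'g}$. Then $Q$ is an irreducible Markov generator on $\Gamma$, and
\begin{equation}
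p_g>0,\qquad\sum_gp_g=1,\qquad Lp_g=\sum_{g'}p_{g'}\,Q(g',g).
\label{eq:pg}
\end{equation}

\emph{Step 3: the extended network.} Given Eq.~(\ref{eq:pg}), let $g$ evolve autonomously with generator $Q$, and let $z$ jump at the rates $W(z,z')p_g(z')/p_g(z)$. For our $p_g$ these have the form (\ref{eq:drive}), with $\psi_{g,i}=\theta^{g_i}$. Let $\tilde L$ be the joint generator, and define $\Lambda F(z)=\sum_gp_g(z)F(z,g)$.

We compare the coefficient of $F(z',g)$ in $\Lambda\tilde LF(z)$ and in $L\Lambda F(z)$. For $z'\ne z$ both equal $W(z,z')p_g(z')$. For $z'=z$ the first is
\begin{equation}
\sum_{g'}p_{g'}(z)Q(g',g)-\sum_{z''}W(z,z'')p_g(z'')=-\lambda(z)p_g(z),
\end{equation}
by Eq.~(\ref{eq:pg}), and this equals the second. So $\Lambda\tilde L=L\Lambda$, and hence $\Lambda e^{t\tilde L}=e^{tL}\Lambda$.

In particular $\pi\Lambda$ is the stationary distribution of the extended network. Moreover, $\Lambda$ commutes with multiplication by functions of $z$, and $\Lambda\one=\one$. For functions $f_0,\dots,f_k$ of $z$ we can therefore move $\Lambda$ to the right:
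\begin{equation}
\pi\Lambda\,f_0\,e^{t_1\tilde L}f_1\cdots e^{t_k\tilde L}f_k\one=\pi\,f_0\,e^{t_1L}f_1\cdots e^{t_kL}f_k\one .
\end{equation}
All finite-dimensional distributions of $z$ are thus those of the original network. \qed

\section{Recording time}
\label{app:learn}

We prove Proposition~\ref{learn}. Constants depend only on $q,d,\alpha,\beta$. Fix $R$ with $|R|\le2$, and let $O=V(R)$. Up to relabeling there are finitely many possibilities for $R$ and the graphs of its nodes. The number and lengths of the walks in Eq.~(\ref{eq:K}), and the constant in Eq.~(\ref{eq:norms}), are therefore bounded. We write $Z_\mu$ and $K_R(\mu)$ for the sums over $h$ in Eqs.~(\ref{eq:Z}) and (\ref{eq:K}) with $\pi$ replaced by a distribution $\mu$.

\emph{A convergent expansion.} For a transition $e$ of a node in $O$, let $\J_e$ be the matrix that contains the rates of that transition. Let $L_0=L-\sum_e\J_e$, with the sum over all such transitions. Start the network from $\mu$, and let $\mu_o$ be the restriction of $\mu$ to $\{z_O=o\}$. For $w=(e_1,\dots,e_\ell)$, consider the event that $z_O(0)=o$ and the first $\ell$ jumps of $z_O$ follow $w$. On this event the time $t$ of the last of these jumps has density
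\begin{align}
f(t)&=\int_{t_1+\dots+t_\ell=t}\mu_o\,e^{t_1L_0}\J_{e_1}\cdots e^{t_\ell L_0}\J_{e_\ell}\one=\sum_{j\ge\ell-1}f_jt^j,\nonumber\\
f_j&=\frac1{j!}\sum_{k_1+\dots+k_\ell=j-\ell+1}\mu_o\,L_0^{k_1}\J_{e_1}\cdots L_0^{k_\ell}\J_{e_\ell}\one .
\label{eq:series}
\end{align}
In particular $f_{\ell-1}=Z_\mu(w)/(\ell-1)!$.

Suppose $F$ depends on at most $m$ nodes. Then $L_0F$ and $\J_eF$ are sums of at most $m+4$ functions, one for each of those nodes and each node of $O$. Each summand depends on at most $m+d+1$ nodes and is bounded by $2q\beta\|F\|_\infty$. By induction, a product of $j+1$ such operators applied to $\one$ is bounded by $[2q\beta(d+4)]^{j+1}(j+1)!$. The sum defining $f_j$ has at most $2^j$ terms, so
\begin{equation}
|f_j|\,\delta^{j+1}\le2^{-j-1},\qquad\text{where }\delta=\frac1{16q\beta(d+4)} .
\label{eq:coeff}
\end{equation}

\emph{Extrapolation.} We use a Legendre kernel of high order \cite{tsybakov}. Polynomial extrapolation to zero time plays a similar role in Hamiltonian learning \cite{franca}. Let $\mathcal P_m$ be the Legendre polynomials on $[0,1]$, so that $|\mathcal P_m|\le1$ and $\int_0^1\mathcal P_m^2=1/(2m+1)$. The coefficient $\sigma_m$ of $u^{\ell-1}$ in $\mathcal P_m(u)$ has modulus $\binom m{\ell-1}\binom{m+\ell-1}{\ell-1}$. For $k\ge\ell$ put
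\begin{equation}
G(u)=\sum_{m<k}(2m+1)\,\sigma_m\mathcal P_m(u).
\end{equation}
Then $|G|\le(2k)^{2\ell}$, and $\int_0^1G(u)u^j\,du=\one\{j=\ell-1\}$ for $j<k$.

Define $\hat Z(w)=(\ell-1)!\,\delta^{-\ell}G(t/\delta)$ if the event above occurs with $t<\delta$, and $\hat Z(w)=0$ otherwise. By Eq.~(\ref{eq:coeff}), its mean differs from $Z_\mu(w)$ by at most $Ck^{2\ell}2^{-k}$. Substituting these statistics into Eq.~(\ref{eq:K}) gives a statistic $\hat K$ of a window of length $\delta$ with
\begin{equation}
|\hat K|\le Ck^{2\ell},\qquad|\E_\mu\hat K-K_R(\mu)|\le Ck^{2\ell}2^{-k},
\end{equation}
where $\ell$ now denotes the greatest length involved.

\emph{Averaging.} Divide the recording into $M$ periods of length $1+\delta$, and evaluate $\hat K$ on the last $\delta$ seconds of each. Condition on the entire past at the start of a period, and let $\mu$ be the distribution one second later.

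Let $A$ consist of $O$ and the nodes with links into $O$, so that $|A|\le4(d+1)$. Any prescribed configuration of $A$ can be reached by some sequence of $m\le q|A|$ jumps. Generate the process by thinning independent Poisson clocks of rate $\beta$, one for each allowed transition. With probability at least $e^{-q^2\beta|A|}\alpha^m/m!$, the clocks of $A$ ring in exactly that sequence during the second, each with a mark that ensures acceptance. So $\mu$ gives every configuration of $A$ a probability bounded below.

The weights $W_h$ depend only on the nodes of $A$ and are bounded below. By Eq.~(\ref{eq:norms}), $K_R(\mu)\ge c\varepsilon^2$ if $\gamma(R)\ge\varepsilon$, whereas $K_R(\mu)=0$ if $R$ is removable. Choose $k=O(\ln(1/\varepsilon))$ so that the bias is at most $c\varepsilon^2/5$, and reject $R$ when the average of $\hat K$ exceeds $c\varepsilon^2/2$. By the Azuma--Hoeffding inequality, the error probability is at most $2\exp(-c'M\varepsilon^4k^{-4\ell})$. A union bound over at most $n^4$ sets gives the upper bound.

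\emph{Lower bound.} Take recorded spins $x,y_1,\dots,y_{n-1}$ and a hidden spin $h$, initially uniform. All but $x$ flip at rate $1$. Under $P_j$ the spin $x$ flips at rate $1+\varepsilon y_jh$, and under $P_0$ at rate $1$. Under $P_j$, flipping $y_j$ changes the logarithm of the product of the two rates of $x$ by $2\ln[(1+\varepsilon)/(1-\varepsilon)]\ge4\varepsilon$. Hence $\gamma(\{y_j\to x\})\ge2\varepsilon$, while the other links $y_k\to x$ are absent. A procedure with the stated guarantee therefore finds $j$ with probability at least $1/2$.

Under $P_j$, let $m_t$ be the mean of $h_t$ given the recording so far. The coarse grained flip rate of $x$ is $\bar\lambda=1+\varepsilon y_jm\ge1/2$. With $N_t$ counting the flips of $x$, Bayes' rule gives the filter \cite{bremaud}
\begin{equation}
dm=-2m\,dt+\frac{\varepsilon y_j(1-m^2)}{\bar\lambda}\,(dN-\bar\lambda\,dt),\qquad m_0=0 .
\end{equation}
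Thus $\frac d{dt}\E m^2\le-4\E m^2+2\varepsilon^2$, and so $\E m^2\le\varepsilon^2/2$. The relative entropy between the laws of the recording is
\begin{equation}
D(P_j\|P_0)=\E\int_0^T(\bar\lambda\ln\bar\lambda-\bar\lambda+1)\,dt\le\E\int_0^T(\bar\lambda-1)^2\,dt\le\frac{\varepsilon^4T}2 .
\end{equation}
Fano's inequality requires $\frac12\ln(n-1)\le\varepsilon^4T/2+\ln2$, which is the stated bound. \qed

\section{Positivity of the transfer entropy}
\label{app:te}

Since $\bar W_x$ is a conditional expectation of $\bar W_{x|y}$, Jensen's inequality shows that Eq.~(\ref{eq:te}) vanishes only if the two rates are almost surely equal. The same holds with conditioning on $U$. We assume this equality and derive its consequences for the links.

\emph{Proof of Proposition~\ref{te}(a).} Let $O=\{x,y\}\cup U$, define $L_0$ and $\J_e$ as in Appendix~\ref{app:learn}, and put $\tau=\min(s,r,1)$. Condition on the part of the observed histories up to time $-\tau$. Given any configuration $o$ of $O$, we may fix such a history that ends in $o$ and lies outside a null set. The network then evolves from some distribution $\nu$ at time $-\tau$. If the subsequent record has jumps $e_1,\dots,e_m$ at times $t_1<\dots<t_m<0$, Bayes' rule gives the rate at time $0$ as
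\begin{equation}
\bar W_{x|y}(e)=\frac{\nu\,e^{(t_1+\tau)L_0}\J_{e_1}e^{(t_2-t_1)L_0}\cdots\J_{e_m}e^{-t_mL_0}\,\J_e\one}{\nu\,e^{(t_1+\tau)L_0}\J_{e_1}e^{(t_2-t_1)L_0}\cdots\J_{e_m}e^{-t_mL_0}\,\one}.
\label{eq:bayes}
\end{equation}
The denominator is positive for every walk. By assumption, deleting the jumps of $y$ leaves this ratio unchanged for almost all jump times, and by continuity for all of them.

Now let all the times tend to $0$. The measure $\mu=\nu e^{\tau L_0}$ is positive on every $(o,h)$, because the hidden nodes can reach any state while $z_O$ stays fixed. Writing $\langle F\rangle=\sum_h\mu(o,h)F(h)$, we obtain
\begin{equation}
\frac{\langle W_h(we)\rangle}{\langle W_h(w)\rangle}=\frac{\langle W_h(w'e)\rangle}{\langle W_h(w')\rangle},
\label{eq:ratio}
\end{equation}
where $e$ is a transition of $x$ and $w'$ is $w$ with the jumps of $y$ deleted.

Let $c$ be a closed walk of $x$ from $o_x$, and let $f$ be a transition of $y$ with $f^-=o_y$ and rate $b(h)$. Let $a(h)$ and $a'(h)$ be the products of the rates around $c$ when $y$ is in the states $f^-$ and $f^+$, and put $\chi=a/a'$. Multiplying Eq.~(\ref{eq:ratio}) over the final $n$ loops of the walk $c^kfc^n$ gives
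\begin{equation}
\langle b\,a^ka'^n\rangle=B_k\langle a^{k+n}\rangle,\qquad B_k=\frac{\langle b\,a^k\rangle}{\langle a^k\rangle}\le\max b .
\end{equation}
In other words, $\langle b\chi^ka'^m\rangle=B_k\langle a^m\rangle$ for all $m\ge k$. Both sides are finite sums of exponentials in $m$ with positive bases. Distinct exponentials are linearly independent on $m\ge k$, so the identity also holds at $m=0$. Therefore $\langle b\chi^k\rangle$ is bounded as $k\to\infty$, which forces $a(h)\le a'(h)$ for every $h$.

This holds for every $o$ and every transition $f$ of $y$. Since $S_y$ is strongly connected, the product around $c$ does not depend on $y$. By Corollary~\ref{explicit}(a), $y\to x$ is not kinetic. \qed

\emph{Proof of the second claim of Proposition~\ref{spike}.} We use the notation $a,a',b$ of Sect.~\ref{sec:spikes}, and again put $\chi=a/a'$. Equation~(\ref{eq:bayes}) still holds, with $L_0$ obtained from $L$ by removing only the spike transitions of $x$ and $y$. The measure $\mu=\nu e^{\tau L_0}$ is positive on every $(0,0,h)$. Let
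\begin{equation}
\langle F\rangle=\sum_h\mu(0,0,h)F(h),\qquad M_m=\langle a^m\rangle+\sum_h\mu(0,1,h)\,a'^m ,
\end{equation}
where $(0,1,h)$ has $x$ quiescent and $y$ active.

For $k,n\ge1$, take the spike pattern $x^kyx^n$ with the spike of $y$ midway between its neighbors. Scale all the times to $0$ in fixed proportion. At leading order there is one recovery of $x$ between consecutive spikes of $x$, and no other unseen jump. If the last spike is at time $-t$, the ratio (\ref{eq:bayes}) is asymptotic to $\varrho_xt\,\langle b\,a^ka'^{n+1}\rangle/\langle b\,a^ka'^n\rangle$. Without the spike of $y$, it is asymptotic to $\varrho_xt\,M_{k+n+1}/M_{k+n}$. Equating these for all $n\ge1$ gives
\begin{equation}
\langle b\chi^ka'^m\rangle=B_kM_m\quad(m>k),\qquad B_k=\frac{\langle b\,a^ka'\rangle}{M_{k+1}}\le\max\frac{ba'}a .
\label{eq:spikemom}
\end{equation}
As before, this extends to $m=0$ and gives $\chi\le1$.

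Let $a_{\min}=\min_ha(h)$, and compare the coefficients of $a_{\min}^m$ in Eq.~(\ref{eq:spikemom}). In $M_m$ this coefficient is positive. On the left, only states with $a'=a_{\min}$ contribute, and they have $\chi=1$ because $a_{\min}\le a\le a'$. So $B_k$ does not depend on $k$, and neither does $\langle b\chi^k\rangle=B_kM_0$. Since $\chi\le1$, this forces $\chi=1$ for every $h$. There is then no link $y\to x$. \qed

\end{document}
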